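# A Short Proof of the Error Bound for Distribution-Constrained Q-Iteration via Reachable Spans

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning methods often restrict the Bellman backup to policies that the data support. The main theorem of Kumar, Fu, Tucker and Levine (2019) bounds the resulting loss by a concentrability term plus a bias term. We give a short, self-contained proof. We measure a function by its oscillation over the state distributions reachable at a given time. In this seminorm, one inequality controls both the propagation of errors and the cost of acting greedily. The argument yields the announced constant $\gamma/(1-\gamma)^2$, which we show is optimal, whereas the original proof yields twice that constant. The printed statement is false when read literally. We prove it under the conventions on which its original proof relies, and give correction terms for the other readings.

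## 1 Introduction

A learner that works from a fixed dataset cannot test its value estimates by acting. Errors at poorly covered actions may therefore persist, and Bellman backups carry them to other states. Kumar et al. [1] proposed to maximize in each backup only over a class $\Pi$ of policies supported by the data. Their Theorem 4.1, which motivates the BEAR algorithm, bounds the asymptotic loss by

$$
\frac{\gamma}{(1-\gamma)^2}\Big[C(\Pi)\,\mathbb E_\mu\big[\max_{\pi\in\Pi}\mathbb E_\pi[\delta(s,a)]\big]+\frac{1-\gamma}{\gamma}\,\alpha(\Pi)\Big]. \tag{1}
$$

Here $\delta$ bounds the Bellman errors, $C(\Pi)$ measures distribution shift, and $\alpha(\Pi)$ measures the cost of the constraint.

The proof in [1] delegates its main step to the error propagation theorems of Munos [2] and Farahmand et al. [4]. That step produces the coefficient $2\gamma/(1-\gamma)^2$, so it does not reach (1).

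In this paper we prove the bound directly, with the constant in (1) and an explicit remainder at every iteration. The proof consists of one inequality used twice, a scalar recursion, and a geometric series for the bias. It uses no earlier error propagation result.

The statement needs some care. Kumar et al. leave the output policy undefined, and they define $\alpha(\Pi)$ on action values but apply it to state values. Section 4 fixes these conventions, and Section 6 shows by counterexample that they matter.

## 2 Related Work

The sup-norm analysis of approximate value iteration is classical [5, 6]. Munos [2, 3] extended it to weighted norms under concentrability, and Farahmand et al. [4] refined the coefficients. These proofs unroll an upper and a lower bound on the error into products of transition matrices, combine them through a resolvent, and normalize the result. Such expansions remain in use in recent analyses [12].

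Two lines of work are closest to ours. Chen and Jiang [9] give the simplest earlier argument that we know. They replace the matrix expansion by a recursion over all reachable distributions, and we take that idea from them. Their version uses a single concentrability constant and $L^2$ errors. Scherrer [7, 8] analyzes value iteration in span seminorms, and our recursion is a time-indexed counterpart of Theorem 1 of [8]. His weighted span is $2\min_a\|f-a\|_{p,\mu}$, so the factor 2 returns when it is bounded by an ordinary norm. Our contribution is to take the span over reachable distributions, which merges the two main estimates and avoids that factor.

Identity (2) below is a form of the performance difference lemma of Kakade and Langford [10]. Xie and Jiang [11] obtain very short proofs from such telescoping, but in terms of the Bellman residual of a single function, which is not the quantity bounded here. From [1] we keep the passage from action-value errors to state-value errors and the splitting of the loss at the constrained fixed point. Both are proved below.

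## 3 Background

Consider a Markov decision process $(\mathcal S,\mathcal A,P,R,\rho_0,\gamma)$ with bounded rewards and $0<\gamma<1$. As in [1], we take the functions that occur to be measurable and the maxima to exist. We write $\nu f=\mathbb E_{s\sim\nu}[f(s)]$ and

$$
(Pf)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}[f(s')],\qquad (\pi Q)(s)=\mathbb E_{a\sim\pi(\cdot|s)}[Q(s,a)],\qquad P^\pi f=\pi(Pf).
$$

With $\mathcal T$ the usual optimality operator, the optimal values satisfy $Q^*=\mathcal TQ^*=R+\gamma PV^*$ and $V^*=\max_aQ^*(\cdot,a)\ge V^\pi$ for every policy $\pi$.

Let $T^\pi V=\pi(R+\gamma PV)$. Then $T^\pi V^\pi=V^\pi$ and $T^\pi U-T^\pi V=\gamma P^\pi(U-V)$. For bounded $U$, iterating $U-V^\pi=(U-T^\pi U)+\gamma P^\pi(U-V^\pi)$ gives

$$
U-V^\pi=\sum_{m\ge0}\gamma^m(P^\pi)^m\,(U-T^\pi U). \tag{2}
$$

## 4 Error Accumulation in Constrained Q-Iteration

Enlarging $\Pi$ brings the best available policy closer to optimal, but also lets the backups draw on states that the data cover poorly. The bound has one term for each effect.

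### 4.1 The Main Bound

**Definition 4.1 (Constrained backups).** For a nonempty class $\Pi$ of policies, let

$$
V_Q=\max_{\pi\in\Pi}\pi Q,\qquad \mathcal T^\Pi Q=R+\gamma PV_Q,\qquad TV=\max_{\pi\in\Pi}T^\pi V,
$$

with the maxima taken state by state. A policy $\pi\in\Pi$ is *greedy for* $V$ if $T^\pi V=TV$.

We assume that a single member of $\Pi$ attains each such maximum at all states. This is implicit in [1, Appendix A], where a member of $\Pi$ is chosen separately at each state. It holds for the support classes $\Pi_\epsilon$ of [1], and the theorem fails without it (Section 6.3). The operator $T$ has a unique bounded fixed point $V^\Pi$ (Appendix A).

**Definition 4.2 (Suboptimality constants).** Let $g=V^*-TV^*\ge0$, and set

$$
\alpha_V=\|g\|_\infty,\qquad \alpha_Q=\|\mathcal TQ^*-\mathcal T^\Pi Q^*\|_\infty=\gamma\|Pg\|_\infty\le\gamma\,\alpha_V .
$$

Kumar et al. define $\alpha(\Pi)$ as $\alpha_Q$, and their Appendix B uses it as $\alpha_V$. We treat both.

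**Assumption 4.1 (Concentrability).** Let $\mathcal R_m$ be the set of distributions $\rho_0P^{\omega_1}\cdots P^{\omega_m}$ with $\omega_1,\dots,\omega_m\in\Pi$, so that $\mathcal R_0=\{\rho_0\}$. Let $\mu$ be the state distribution of the data. We assume that $\nu\le c(m)\mu$ for all $m\ge1$ and $\nu\in\mathcal R_m$, and that

$$
C(\Pi)=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)<\infty .
$$

Let $Q_0,Q_1,\dots$ be bounded functions with $|Q_{k+1}-\mathcal T^\Pi Q_k|\le\delta$ pointwise. Put

$$
V_k=V_{Q_k},\qquad e=\max_{\pi\in\Pi}\pi\delta,\qquad \bar\delta=\mu e,\qquad B=\sup(V^\Pi-V_0)-\inf(V^\Pi-V_0).
$$

Thus $\bar\delta$ is the expectation in (1). Let $\pi_k$ be any policy greedy for $V_k$, as in the theorem of Munos that [1] invokes.

**Theorem 4.1.** *For every $k\ge0$,*

$$
\rho_0|V^{\pi_k}-V^*|\le\frac{\gamma}{(1-\gamma)^2}\Big[C(\Pi)\,\bar\delta+\frac{1-\gamma}{\gamma}\,\alpha_Q\Big]+\rho_0g+\frac{\gamma^{k+1}B}{1-\gamma}. \tag{3}
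$$

*In particular,*

$$
\limsup_{k\to\infty}\rho_0|V^{\pi_k}-V^*|\le\frac{\gamma}{(1-\gamma)^2}\Big[C(\Pi)\,\bar\delta+\frac{1-\gamma}{\gamma}\,\alpha_V\Big]. \tag{4}
$$

*Proof.* Given in Appendix B. ∎

Inequality (4) is the bound (1) with $\alpha(\Pi)=\alpha_V$. We write $\limsup$ because the limit need not exist. Inequality (3) is stronger. It shows that with $\alpha(\Pi)=\alpha_Q$, the bound (1) lacks only the term $\rho_0g$, which is the cost of constraining the very first action.

### 4.2 Other Outputs of the Iteration

The appendix of [1] restates the theorem with $V_k$ in place of $V^{\pi_k}$. One could also take the output policy to maximize $Q_k$ directly. The bound (1) fails under both readings (Section 6.2), and the following estimates replace it. They are not needed for Theorem 4.1.

**Theorem 4.2.** *Let $K=\rho_0e+\bar\delta\sum_{m\ge1}\gamma^mc(m)$ and $b=\rho_0g+\alpha_Q/(1-\gamma)$. Let $\hat\pi_k\in\Pi$ satisfy $\hat\pi_kQ_k=V_k$. Then*

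$$
\limsup_{k\to\infty}\rho_0|V_k-V^*|\le K+b,\qquad
\limsup_{k\to\infty}\rho_0|V^{\hat\pi_k}-V^*|\le\frac{\gamma\,C(\Pi)\,\bar\delta}{(1-\gamma)^2}+2K+b .
$$

*Proof.* Given in Appendix C. ∎

The first of these bounds is at most (1), with $\alpha(\Pi)=\alpha_Q$, plus the time-zero term $\rho_0(e+g)$.

## 5 Reachable Spans

A greedy policy compares the futures to which different choices lead. An error in the value function misleads it only if the error has different averages over those futures. This suggests the following seminorm.

**Definition 5.1 (Reachable span).** For bounded $f$ and $m\ge0$,

$$
\|f\|_m=\sup_{\nu,\nu'\in\mathcal R_m}(\nu f-\nu'f).
$$

The proof rests on one inequality, (7) below, which involves two distributions $\nu,\nu'\in\mathcal R_m$. When they vary independently, it says that a backup contracts the error, at the price of moving from time $m$ to time $m+1$. When $\nu=\nu'$, it bounds the loss from one greedy step.

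This is where the argument saves work. Compared with [2, 3, 4], it unrolls a recursion for numbers, with no two-sided matrix expansion and no normalization. Compared with [9], it needs neither a lemma that passes the error through the maximum by means of an auxiliary policy, nor a separate estimate for the greedy step.

The constant improves because the two distributions stay together. Bounding $\nu f$ and $\nu'f$ separately in absolute value costs $2c(m)\mu|f|$, while their difference is at most $c(m)\mu|f|$. The same observation could also be inserted into Munos's longer argument, at the signed componentwise bound recalled in [7, Lemma 2].

## 6 Examples

### 6.1 Optimality of the Constant

Take states $x,y,z$ and start at $x$. The two actions at $x$ lead to $y$ and to $z$. State $y$ leads to $z$, which is absorbing. The reward is 1 at $y$ and 0 elsewhere. Let $\Pi$ contain all policies, so that $g=0$, and take $Q_k\equiv0$ and $\delta=R$. Every policy is greedy for $V_k=0$, and the one that avoids $y$ loses $\gamma$.

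Let $\mu(y)=\eta\le\frac12$ and $\mu(z)=1-\eta$. Then $\bar\delta=\eta$, and we may take $c(1)=1/\eta$ and $c(m)=1/(1-\eta)$ for $m\ge2$. The right side of (4) equals

$$
\gamma+\frac{\eta}{1-\eta}\sum_{m\ge2}m\gamma^m,
$$

which tends to $\gamma$ as $\eta\to0$. So the coefficient of $C(\Pi)\bar\delta$ cannot be lowered for any $\gamma$.

### 6.2 Failure of the Other Readings

Take one state and two actions with rewards 1 and 0. Let $\Pi$ contain only the policy that takes the second action. The iterates $Q_k=R$ are exact, so we may take $\delta=0$. We have $V_k=V^{\pi_k}=0$, $g=\alpha_V=1$ and $\alpha_Q=\gamma$. The loss is $1/(1-\gamma)$, but (1) with $\alpha_Q$ equals $\gamma/(1-\gamma)$. Thus the printed statement fails for every $\gamma$, while (3) and (4) hold with equality.

Next take one state, rewards $\pm1$, all policies, $Q_k\equiv0$, $\delta\equiv1$ and $c\equiv1$. Then $b=0$, $K=1/(1-\gamma)$, and (1) equals $\gamma/(1-\gamma)^2$. The error $|V_k-V^*|=K$ exceeds (1) when $\gamma<1/2$. The policy $\hat\pi_k$ may choose the reward $-1$ and lose $2K$, which exceeds (1) when $\gamma<2/3$.

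### 6.3 The Need for Greedy Policies in $\Pi$

Start uniformly on states $x_1,\dots,x_n$, with actions $1,\dots,n$. At $x_i$, action $i$ leads to $y$ and every other action leads to $z$. Both $y$ and $z$ are absorbing, and the reward is 1 at $y$ and 0 elsewhere. Let $\Pi$ consist of the $n$ constant policies. Then $g=0$, although for $n\ge2$ no member of $\Pi$ is greedy for $V^*$.

With $\mu(y)=1/n$ and $\mu(z)=1-1/n$ we may take $c\equiv1$. For $Q_k\equiv0$ and $\delta=R$, the bound (1) equals $\gamma/(n(1-\gamma)^2)$. Yet every member of $\Pi$ loses $(1-1/n)\gamma/(1-\gamma)$, which is larger for large $n$.

## 7 Discussion and Future Work

The tradeoff between coverage and bias described by Kumar et al. holds with their announced constants, once the output policy and the suboptimality constant are read as in Section 4.1. Concentrability enters our proof only in bounding $\|V_{k+1}-TV_k\|_m$. Any other bound on these spans can be substituted without changing the rest. It would be interesting to find function classes for which the spans are small even though the density ratios are large.

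# Appendices

## A Properties of the Constrained Backup

Two maxima differ by at most the largest difference of their terms, so $|V_Q-V_{Q'}|\le\max_{\pi\in\Pi}\pi|Q-Q'|$.

Taking $Q=R+\gamma PU$ and $Q'=R+\gamma PV$ gives $\|TU-TV\|_\infty\le\gamma\|U-V\|_\infty$. Hence $T$ has a unique bounded fixed point $V^\Pi$.

Taking $Q=Q_{k+1}$ and $Q'=\mathcal T^\Pi Q_k=R+\gamma PV_k$ gives

$$
|V_{k+1}-TV_k|\le e. \tag{5}
$$

## B Error Propagation: Proof of Theorem 4.1

Write $W=V^\Pi$ and $D_k=W-V_k$. Then $T^\pi W\le W$ for all $\pi\in\Pi$, with equality for a policy $\sigma$ greedy for $W$. Since $T^\sigma V_k\le TV_k=T^{\pi_k}V_k$,

$$
W-TV_k\le\gamma P^\sigma D_k,\qquad T^{\pi_k}W-TV_k=\gamma P^{\pi_k}D_k. \tag{6}
$$

If $\nu,\nu'\in\mathcal R_m$, then $\nu P^\sigma$ and $\nu'P^{\pi_k}$ lie in $\mathcal R_{m+1}$. By Definition 5.1,

$$
\boxed{\ \nu(W-TV_k)-\nu'(T^{\pi_k}W-TV_k)\le\gamma\,\|D_k\|_{m+1}.\ } \tag{7}
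$$

**Error of the iterates.** Since $T^{\pi_k}W\le W$, inequality (7) gives $\|W-TV_k\|_m\le\gamma\|D_k\|_{m+1}$. For $m\ge1$ and any bounded $f$,

$$
\nu f-\nu'f\le\nu f^++\nu'f^-\le c(m)\,\mu|f|,
$$

so $\|TV_k-V_{k+1}\|_m\le c(m)\bar\delta$ by (5). Adding the two bounds,

$$
\|D_{k+1}\|_m\le c(m)\,\bar\delta+\gamma\|D_k\|_{m+1}.
$$

As $\|D_0\|_m\le B$ for all $m$, induction on $k$ gives

$$
\gamma^m\|D_k\|_m\le\bar\delta\sum_{j\ge m}\gamma^jc(j)+\gamma^{m+k}B\qquad(m\ge1). \tag{8}
$$

**Loss of the policy.** With $\nu=\nu'=\rho_0(P^{\pi_k})^m$, inequality (7) reads $\nu(W-T^{\pi_k}W)\le\gamma\|D_k\|_{m+1}$. By (2) and then (8),

$$
\rho_0(W-V^{\pi_k})\le\sum_{m\ge1}\gamma^m\|D_k\|_m\le\bar\delta\sum_{j\ge1}j\gamma^jc(j)+\frac{\gamma^{k+1}B}{1-\gamma}. \tag{9}
$$

The last sum equals $\gamma C(\Pi)/(1-\gamma)^2$.

**Bias.** Let $\tau\in\Pi$ be greedy for $V^*$. Identity (2) with $U=W$ shows that $V^\tau\le W$. With $U=V^*$, and using $\gamma P^\tau g\le\alpha_Q$, it gives

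$$
V^*-W\le V^*-V^\tau=\sum_{m\ge0}\gamma^m(P^\tau)^mg\le g+\frac{\alpha_Q}{1-\gamma}. \tag{10}
$$

Since $V^{\pi_k}\le V^*$, averaging (10) over $\rho_0$ and adding (9) proves (3). Then (4) follows from $\rho_0g\le\alpha_V$ and $\alpha_Q\le\gamma\alpha_V$. ∎

## C Additional Results: Proof of Theorem 4.2

We keep the notation of Appendix B. Since $W=V^\sigma\le V^*$, inequality (10) gives $\rho_0|V^*-W|\le b$.

**The values $V_k$.** By (6) and $T^{\pi_k}W\le W$,

$$
\gamma P^{\pi_k}D_k\le W-TV_k\le\gamma P^\sigma D_k .
$$

Let $\omega_k\in\Pi$ attain $\max_{\pi\in\Pi}P^\pi|D_k|$. With (5) we obtain $|D_{k+1}|\le e+\gamma P^{\omega_k}|D_k|$. Iterating and applying Assumption 4.1,

$$
\rho_0|D_k|\le\sum_{m=0}^{k-1}\gamma^m\rho_0P^{\omega_{k-1}}\cdots P^{\omega_{k-m}}e+\gamma^k\|D_0\|_\infty\le K+\gamma^k\|D_0\|_\infty .
$$

Adding $b$ and letting $k\to\infty$ proves the first bound.

**The policies $\hat\pi_k$.** Put $\pi=\hat\pi_{k+1}$. By the definition of $e$ and by (5),

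$$
T^\pi V_k=\pi(\mathcal T^\Pi Q_k)\ge V_{k+1}-e\ge TV_k-2e .
$$

Hence $T^\pi W-TV_k\ge\gamma P^\pi D_k-2e$. Subtracting this from the first relation in (6) gives, for $\nu\in\mathcal R_m$,

$$
\nu(W-T^\pi W)\le\gamma\|D_k\|_{m+1}+2\nu e .
$$

By (2) and (8), $\rho_0(W-V^\pi)$ is therefore at most the right side of (9) plus

$$
2\sum_{m\ge0}\gamma^m\rho_0(P^\pi)^me\le2K .
$$

Adding $b$ and letting $k\to\infty$ proves the second bound. ∎
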